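\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Structure-based Sybil Detection up to the Exact Homophily Threshold via Self-calibrating Local Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Structure-based Sybil detection assumes homophily: few edges join benign users to Sybils. We determine how much homophily it needs. Let $p$ be the fraction of the benign users' connections that lead to benign users, and let $\lambda$ be the second largest absolute eigenvalue of the random walk on the benign region. Against an attacker who chooses the attack edges and a Sybil region of any size, detection from a bounded number of labels is possible if and only if $p>\lambda$. On a random $d$-regular benign region, the attack edges may therefore outnumber the benign edges by a factor of about $\sqrt d$.
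The threshold is reached by SybilCAL, a local rule that learns its own edge weights and runs for polylogarithmically many iterations. For every $p>\lambda$, one labeled benign user suffices to accept almost all benign users and only $O(1)$ Sybils per attack edge. When the number $g$ of attack edges is a sufficiently small constant fraction of its critical value, the accepted Sybils have total degree $O(g/(p-\lambda))$, even if almost half of the labels are chosen by the attacker. We prove that no method can improve on this order.
\end{abstract}}
\maketitle

\section{Introduction}

In a Sybil attack, one adversary operates many accounts in a social network. Structure-based methods find these accounts by spreading a few known labels over the social graph. Wang, Jia, Zhang, and Gong~\cite{scar} showed that the leading methods all iterate a \emph{local rule}, in which each node combines the values of its neighbors. They designed a new rule, SybilSCAR, and observed that it survives weaker homophily than its predecessors. They also proposed learning a weight for every edge as future work.

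Homophily is the fragile assumption in this area. The guarantees of SybilGuard and SybilLimit need $o(n/\log n)$ attack edges or fewer, where $n$ is the number of benign users~\cite{guard,limit}. Measurements show that real Sybils obtain attack edges in large numbers~\cite{wild,scar}. When a method fails on such a network, the fault may lie with its local rule, or the graph may no longer contain the answer. To tell these apart, one has to know how many attack edges the best possible method can tolerate.

\myparatight{Our work}
We answer this question exactly. Suppose the benign region has $m_B/2$ edges and second absolute eigenvalue $\lambda$. The critical number of attack edges is
\[
g^*=\frac{1-\lambda}{\lambda}\,m_B .
\]
Equivalently, the homophily $p=m_B/(m_B+g)$ must exceed $\lambda$. Since $\lambda$ can be small, detection remains possible in networks where most neighbors of every benign user are Sybils.

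First, we design SybilCAL, a local rule that \underline{cal}ibrates its edge weights before it looks at any label. Random signs are propagated through the graph, and each edge measures the correlation between its two endpoints. The edge then moves its weight toward the \emph{reciprocal} of this correlation. In this way every edge ends up with the same influence, and no set of attack edges can drown out the benign edges.

Second, we analyze the calibrated weights. They force the average correlation along benign edges to be at least about $p$. On the benign region, purely local effects can account for a correlation of at most $\lambda$. The surplus $p-\lambda$ must therefore be shared by distant benign users, and this lets one label reach the whole region.

Third, we construct graphs on which no method does better than random guessing. They show that the threshold is exact and that our bound on accepted Sybils has the right order.

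Our contributions are the following:
\begin{itemize}
\item Detection from a bounded number of labels is possible if and only if $p>\lambda$ (Corollary~\ref{cor:main}).
\item A convergent local rule reaches this threshold in nearly linear time, from one labeled user (Theorems~\ref{thm:conv} and~\ref{thm:threshold}).
\item A constant factor below $g^*$, the optimal volume of accepted Sybils is $\Theta(g/(p-\lambda))$. The rule attains it under adversarial label noise of any fixed rate below $1/2$ (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\end{itemize}
The results are theoretical. Our constants are large, and we report no experiments.

\section{Related Work}

\subsection{Structure-based Methods}

\myparatight{Methods based on random walks}
Table~\ref{tab} lists the main guarantees. Each loses a logarithmic factor or more per attack edge. Alvisi et al.~\cite{sok} connect these methods to local graph clustering. SybilGuard, SybilLimit, and Gatekeeper are decentralized, so they must also handle Sybils that disobey the protocol. We work in the setting of SybilRank and SybilSCAR, where the service provider runs the computation on the whole graph.

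\myparatight{Methods based on belief propagation}
SybilBelief~\cite{belief} resists label noise in experiments, but it has no security guarantee. Wang, Jia, and Gong~\cite{jwp} learn edge weights jointly with the propagation and evaluate the result empirically.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{Guarantees for a fast-mixing benign region. Here $d(S)$ is the average Sybil degree. The last three rows measure total degree, which bounds the number of nodes.}
\label{tab}
\begin{tabular}{|l|l|l|}\hline
Method & Attack edges & Accepted Sybils\\\hline
SybilGuard~\cite{guard} & $o(\sqrt n/\log n)$ & $O(g\sqrt n\log n)$\\
SybilLimit~\cite{limit} & $o(n/\log n)$ & $O(g\log n)$\\
Gatekeeper$^\dagger$~\cite{gate} & $O(n/\log n)$ & $O(g\log g)$\\
SybilRank~\cite{rank} & random & $O(g\log n)$\\
SybilSCAR-D$^\ddagger$~\cite{scar} & random & $O(g\log|V|/d(S))$\\\hline
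SybilCAL & $g<g^*$ & $O_{p,\lambda}(g)$\\
SybilCAL & $g\le cg^*$ & $O(g/(p-\lambda))$\\
Any method & $g\ge g^*$ & unbounded\\\hline
\end{tabular}

\smallskip
$^\dagger$On random expanders. $^\ddagger$For a simplified version.
\end{table}

\subsection{Other Methods}

\myparatight{Recovering an expander from an arbitrary graph}
The PageRank analysis of Zhu, Lattanzi, and Mirrokni~\cite{zlm} needs a logarithmic gap between $1-p$ and the inner connectivity. Makarychev, Makarychev, and Vijayaraghavan~\cite{mmv} give bicriteria partitioning algorithms, based on semidefinite programming, when $1-p$ is a small constant times the spectral gap.

The closest recent result is due to Kapralov and Kochetkova~\cite{kk}. For regular graphs with inner conductance $\phi$ and $1-p\le c\phi^2$, they answer same-cluster queries in sublinear time, with error fraction $((1-p)/\phi^2)^{\Omega(1)}$. They combine polynomial filters with the damping of nodes whose walks collide too often. Our method reads the whole graph, but it reaches the exact threshold, where $p$ may be close to zero. Peng and Shen~\cite{ps} allow an arbitrary boundary, but they only test whether an expander of linear size exists.

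\myparatight{Techniques}
Passing from correlation along edges to global correlation is the method of Arora et al.~\cite{ug} for unique games on expanders. Adjusting weights by sketches of a matrix function follows the primal-dual approach to semidefinite programs~\cite{ak}. Zhang~\cite{zhang} learns a diagonal correction that suppresses localized eigenvectors. Our reciprocal weights are the optimality condition of a logarithmic utility, as in log-optimal portfolios~\cite{bc}. Our lower bound uses the dictator sets of a noisy cube, which are familiar from hardness of approximation~\cite{kkmo}.

\section{Problem Definition}

\subsection{Structure-based Sybil Detection}
The network is a simple undirected graph $G=(V,E)$ without isolated nodes. Node $u$ has neighbor set $\Gamma_u$ and degree $d_u$. We write $\vol(U)=\sum_{u\in U}d_u$ and $N=\vol(V)$. The set $E(U)$ consists of the edges inside $U$. The matrix $D$ is the diagonal matrix of degrees, and $P$ is the transition matrix of the random walk on $G$.

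The nodes are split into a benign region $B$ and a Sybil region $S$. Given $G$ and a list $L$ of nodes labeled benign, a method outputs a set $\hat B$ of accepted nodes.

\subsection{Design Goals}
We want $\hat B$ to contain almost all of $B$, and $\vol(\hat B\cap S)$ to be bounded independently of the size of $S$. Following~\cite{scar}, we also want the method to be convergent, scalable, and robust to label noise.

\subsection{Threat Model}

\myparatight{Benign region}
Let $b_u\ge1$ be the number of benign neighbors of $u\in B$. Put $m_B=\sum_{u\in B}b_u$ and $\pi_u=b_u/m_B$. Let $P_B$ be the random walk on the induced graph $G[B]$, so that $\pi$ is stationary for $P_B$. Apart from a simple eigenvalue $1$, all eigenvalues of $P_B$ lie in $[-\lambda,\lambda]$, where $0<\lambda<1$.

\myparatight{Attacker}
The attacker knows $G[B]$ and the method. It builds any Sybil region and adds at most $g$ attack edges between $B$ and $S$, in any positions, where $g\ge1$. We put
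\[
m=m_B+g\ge\vol(B),\qquad p=m_B/m,\qquad \sigma=p-\lambda .
\]
Thus $\sigma>0$ if and only if $g<g^*$. Unlike the measure of homophily in~\cite{scar}, $p$ ignores the edges inside $S$, which cost the attacker nothing.

\myparatight{Labels}
After $G$ is fixed, $k\ge1$ \emph{true labels} are drawn independently from $\pi$. The attacker sees them and may add \emph{false labels} of its choice to $L$. The method is given $p$, $\lambda$, and $m$. An upper estimate of $m$ within a constant factor would only change our constants.

\begin{definition}[Detectability]
The pair $(p,\lambda)$ is detectable if for every $\delta\in(0,1/10]$ there are constants $k,C$ and a method with the following property. On every network with these parameters, given $k$ true labels, the method achieves $\pi(\hat B\cap B)\ge1-\delta$ and $\vol(\hat B\cap S)\le Cm$ with probability at least $1-2\delta$.
\end{definition}

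\section{Design of SybilCAL}

The method has a scale $\Lambda\ge1$ and a precision $\eta\le1/10$, where $1/\eta$ is an integer. The other internal parameters are
\begin{gather*}
\Omega=\eta^{-2},\quad \ell=\lceil\log_2(2N\Lambda/\eta)\rceil,\quad \tau=4\ell/\eta,\quad J=5\ell,\\
\alpha=\frac{\eta^3}{234J},\quad h=\frac1{2\lceil\tau/\alpha\rceil},\quad T=\frac{8\Omega}h,\quad \zeta=\frac{\alpha\eta^4}N .
\end{gather*}

\subsection{Our New Local Rule}

\myparatight{Correlations}
Each edge $e=uv$ has a weight $w_e\in[1/2,\Omega]$. Let $H$ be the symmetric matrix with entries $w_{uv}/\sqrt{d_ud_v}$ on edges, $-1$ on the diagonal, and $0$ elsewhere. Its spectrum lies in $[-\Omega-1,\Omega-1]$. Define
\begin{gather*}
f(x)=\tau^{-1}\ln(1+e^{\tau x}),\\
X=f(H),\qquad Y=\Lambda D^{-1/2}XD^{-1/2}.
\end{gather*}
The function $f$ is positive, increasing, convex, and $1$-Lipschitz. It satisfies $f(x)-x=f(-x)$ and $f'\le\tau f$. Since $Y$ is positive definite, $Y_{uv}=\langle y_u,y_v\rangle$ for some vectors $y_u$. We call $Y_{uv}$ the correlation of $u$ and $v$, and we write $Y_e=Y_{uv}$ for an edge $e=uv$.

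\myparatight{Propagation}
All multiplications by a function of $H$ use one local rule:
\begin{equation}\label{eq:rule}
x_u^{(j+1)}=\frac2\Omega\sum_{v\in\Gamma_u}\frac{w_{uv}}{\sqrt{d_ud_v}}\,x_v^{(j)}-x_u^{(j-1)} .
\end{equation}
In the first iteration the sum is halved and the last term is omitted. This is the Chebyshev recurrence for $(H+I)/\Omega$. By keeping a running linear combination of its iterates, the nodes compute $\varphi(H)x^{(0)}$ for any polynomial $\varphi$, in $\deg\varphi$ iterations.

We choose $\varphi$ with $|\varphi^2-f|\le\zeta/\Lambda$ on $[-\Omega-1,\Omega-1]$. Degree $O(\tau\Omega\ell)$ suffices, by Appendix~\ref{app:conv}. Put
\[
\tilde Y=\Lambda D^{-1/2}\varphi(H)^2D^{-1/2},\qquad Z_{uv}=\tilde Y_{uv}^2 .
\]
Every entry of $\tilde Y$ is within $\zeta$ of the corresponding entry of $Y$.

\myparatight{Learning the weights}
Each edge tries to make its residual $r_e=Y_e-1/w_e$ vanish. Its \emph{excess} $\rho_e$ is $|r_e|$ if $r_e>0$ and $w_e>1/2$, or if $r_e<0$ and $w_e<\Omega$. Otherwise $\rho_e=0$.

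\begin{definition}[Calibrated Weights]
The weights are calibrated if $\rho_e\le\eta^3$ for every edge $e$.
\end{definition}

To measure correlations, we propagate a vector $\xi$ of independent random signs and put $x=\sqrt\Lambda D^{-1/2}\varphi(H)\xi$. Then $\E[x_ux_v]=\tilde Y_{uv}$. Averages over $O(\ell/\alpha^2)$ such vectors give each edge $e=uv$ an estimate $\hat r_e$ of $r_e$, and an estimate $\hat n_e$ of the noise level $n_e=1+Y_{uu}+Y_{vv}$.

\subsection{SybilCAL Algorithm}

Algorithm~\ref{alg} first learns the weights, in stages whose tolerance slowly grows. It then propagates the labels. This second part has two further parameters, a walk length $t\ge0$ and a cutoff $\vartheta>0$.

\begin{algorithm}[t]
\caption{SybilCAL}\label{alg}
\begin{algorithmic}
\REQUIRE $G$, $L$, $\Lambda$, $\eta$, $t$, and $\vartheta$.
\STATE Set $w_e=1$ for every edge.
\FOR{$j=0,\dots,J-1$}
\STATE Draw $T_j$ uniformly from $\{0,\dots,T-1\}$.
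\FOR{$T_j$ steps}
\STATE Compute $\hat r_e$ and $\hat n_e$ from fresh random signs.
\STATE Every edge with $|\hat r_e|\ge117\alpha j+6\alpha\hat n_e$ adds $-h\operatorname{sign}(\hat r_e)$ to $w_e$, unless $w_e$ would leave $[1/2,\Omega]$.
\ENDFOR
\ENDFOR
\STATE Let $q_v=|L|^{-1}\sum_{s\in L}P^t(s,v)$.
\STATE Compute an estimate $\hat z_u$ of $z_u=\sum_v q_vZ_{vu}$.
\RETURN $\hat B=\{u:(P^t\hat z)_u\ge\vartheta\}$.
\end{algorithmic}
\end{algorithm}

To obtain $\hat z_u$, we average $(\sum_v\tilde Y_{uv}\sqrt{q_v}\,\xi_v)^2$ over $O(\ell/\eta^2)$ fresh sign vectors. Each of these costs two applications of $\varphi(H)$, whatever the number of labels.

\section{Theoretical Analysis}

We treat convergence first, then security and its limits, and finally complexity.

\subsection{Convergence}

The following inequality holds whether or not the weights are calibrated.

\begin{lemma}\label{lem:local}
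For every node $u$,
\[
(1-\eta)Y_{uu}+\frac1\Lambda\sum_{v\in V}d_vY_{uv}^2\le\eta+\frac1{d_u}\sum_{v\in\Gamma_u}w_{uv}Y_{uv}.
\]
\end{lemma}
\begin{proof}
We claim that $f(x)f(-x)\le\eta f(x)+\eta/\Lambda$ for all real $x$. If $x\ge-\eta/2$, then $f(-x)\le\eta/2+1/\tau\le\eta$. Otherwise $y=-\tau x\ge2\ell$, and
\[
f(x)f(-x)\le\tau^{-2}e^{-y}(1+y)\le2\tau^{-2}e^{-\ell}\le\eta/\Lambda .
\]
As $f(-x)=f(x)-x$, the claim gives $X^2\preceq HX+\eta X+(\eta/\Lambda)I$. Take the $(u,u)$ entry and multiply by $\Lambda/d_u$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
On every graph, with probability at least $1-\eta$, the learned weights are calibrated and $|\hat z_u-z_u|\le\eta z_u$ for all $u$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Security Guarantee}

Calibration limits the influence of every node and of every attack edge.

\begin{lemma}\label{lem:upper}
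If the weights are calibrated, then
\begin{enumerate}
\item[(a)] $|Y_{uv}|\le1+4\eta$ for all $u,v$, and $w_eY_e\le1+\eta$ for all edges $e$;
\item[(b)] $\sum_{v\in V}d_vY_{uv}^2\le2\Lambda$ for all $u$;
\item[(c)] $\sum_{s\in B,\,u\in S}d_sd_uY_{su}^2\le2\Lambda g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=\max_uY_{uu}$, so that $|Y_{uv}|\le M$. If $w_e>1/2$, then $w_eY_e\le1+\Omega\eta^3=1+\eta$. If $w_e=1/2$, then $w_eY_e\le M/2$. Lemma~\ref{lem:local} gives $(1-\eta)M\le\eta+\max(1+\eta,M/2)$, and hence $M\le1+4\eta$. This proves (a). Part (b) follows from (a) and Lemma~\ref{lem:local}.

For (c), let $\Pi$ be the coordinate projection onto $B$. Since $f$ is increasing and $1$-Lipschitz,
\[
(f(x)-f(x'))^2\le(f(x)-f(x'))(x-x').
\]
Computing in an eigenbasis of $H$, we obtain
\[
\|X\Pi-\Pi X\|_F^2\le\langle X\Pi-\Pi X,\;H\Pi-\Pi H\rangle .
\]
In the basis of nodes, after multiplication by $\Lambda^2/2$, this reads
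\[
\sum_{s\in B,\,u\in S}d_sd_uY_{su}^2\le\Lambda\sum_{\text{attack edges }e}w_eY_e .
\]
Now apply (a).
\end{proof}

We have $|Z_{uv}-Y_{uv}^2|\le5\zeta\le\eta^4$ and $Z_{uv}\le2Y_{uv}^2+2\zeta^2$. Lemma~\ref{lem:upper} therefore gives
\begin{equation}\label{eq:Z}
\begin{gathered}
0\le Z_{uv}\le1+9\eta\le2,\qquad \sum_vd_vZ_{uv}\le5\Lambda,\\
\sum_{s\in B,\,u\in S}d_sd_uZ_{su}\le5\Lambda g .
\end{gathered}
\end{equation}
The walk $P$ preserves degree-weighted sums. So on the event of Theorem~\ref{thm:conv} we have $\sum_ud_u(P^t\hat z)_u\le6\Lambda$, and for every list $L$,
\begin{equation}\label{eq:size}
\vol(\hat B)\le6\Lambda/\vartheta .
\end{equation}

The next lemma is the source of the threshold. Attack edges enter it only through the degrees.

\begin{lemma}\label{lem:lower}
Suppose the weights are calibrated. Let $U\subseteq B$ contain an edge, and let
\[
a\ge\frac{\vol(U)+\Lambda^{-1}\sum_{u,v\in U}d_ud_vY_{uv}}{2|E(U)|}.
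\]
Then
\begin{multline*}
\frac{2|E(U)|}{m_B}\Big(\frac1a-4\eta^2a\Big)\\
\le\lambda(1+4\eta)+(1-\lambda)\sum_{u,v\in U}\pi_u\pi_vY_{uv}.
\end{multline*}
\end{lemma}
\begin{proof}
Since $f(x)\ge x$, we have $H\preceq X$. Evaluating both quadratic forms at $D^{1/2}\mathbf 1_U$ gives
\[
2\sum_{e\in E(U)}w_e-\vol(U)\le\frac1\Lambda\sum_{u,v\in U}d_ud_vY_{uv}.
\]
So the average weight on $E(U)$ is at most $a$.

Every edge satisfies $Y_e\ge1/w_e-4\eta^2w_e$. For $w_e<\Omega$ this follows from calibration. For $w_e=\Omega$ it follows from $Y_e\ge-2$. The function $1/w-4\eta^2w$ is convex and decreasing. By Jensen's inequality, the average of $Y_e$ on $E(U)$ is at least $1/a-4\eta^2a$.

Finally, apply the eigenvalue bound for $P_B$ to each coordinate of the vectors $\mathbf 1_U(u)\,y_u$. This gives
\[
\frac2{m_B}\sum_{e\in E(U)}Y_e\le\lambda\sum_{u\in U}\pi_uY_{uu}+(1-\lambda)\Big\|\sum_{u\in U}\pi_uy_u\Big\|^2 .
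\]
Lemma~\ref{lem:upper}(a) completes the proof.
\end{proof}

Suppose that $\Lambda\ge2m$ and $\eta\le p/8$. Take $U=B$ and $a=(1+2m/\Lambda)/p$. Then $1/a\ge p-2m/\Lambda$ and $4\eta^2a\le\eta$, so
\begin{equation}\label{eq:global}
(1-\lambda)\,\E_{s,u\sim\pi}Y_{su}\ \ge\ p-\lambda-\frac{2m}\Lambda-5\eta .
\end{equation}
Here $s$ and $u$ are independent. Thus, for large $\Lambda$ and small $\eta$, random benign users are positively correlated whenever $p>\lambda$. By Lemma~\ref{lem:upper}(b), each of them is noticeably correlated with a volume of only $O(\Lambda)$.

In the next two theorems, $0<\delta\le1/10$ and $1/\eta=\lceil10^4/(\delta^3\sigma)\rceil$. The values of $\Lambda$, $t$, and $\vartheta$ are given in the proofs.

\begin{theorem}[Detection up to the Threshold]\label{thm:threshold}
Let $p>\lambda$. Suppose that at least a $\delta$ fraction of $L$ consists of true labels; a single label is allowed. With probability at least $1-2\delta$, SybilCAL achieves
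\[
\pi(\hat B\cap B)\ge1-\delta\quad\text{and}\quad\vol(\hat B)\le C(p,\lambda,\delta)\,m .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Since $m=g/(1-p)$, this is a constant number of Sybils per attack edge for each fixed $p>\lambda$. Away from the threshold we obtain the optimal dependence on $p$ and $\lambda$.

\begin{theorem}[Optimal Number of Accepted Sybils]\label{thm:rate}
There are absolute constants $c,C>0$ such that the following holds. Let $g\le c\,\delta^7g^*$. Suppose $L$ contains $k\ge Cp^{-2}\delta^{-8}\ln(1/\delta)$ true labels, and that they form at least a $1/2+\delta$ fraction of $L$. With probability at least $1-2\delta$, SybilCAL achieves $\pi(\hat B\cap B)\ge1-\delta$ and
\[
\vol(\hat B\cap S)\le\frac{C}{\delta^{11}}\cdot\frac g{p-\lambda}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The number of accepted Sybils is this volume divided by their average degree. So for fixed $\lambda$ and $\delta$, the theorem gives a bound of the form $g/d$, as in~\cite{scar}. It has no logarithmic factor, and it holds for worst-case attack edges.

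\subsection{Limits of Any Method}

The next theorem places no restriction on computation. It also grants the method labeled Sybils.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<\lambda<p<1$ be rational, and put $\mu=(p-\lambda)/(1-\lambda)$. For every $R\ge1$ there is a regular graph $G$ on $2^{O_{p,\lambda}(R)}$ nodes with subsets $B_1,\dots,B_R$ as follows.
\begin{enumerate}
\item[(a)] Each $B_i$ is a regular benign region with eigenvalue bound $\lambda$ and homophily exactly $p$. Its Sybil region has volume $g/(p-\lambda)=m(1-\mu)/\mu$.
\item[(b)] Let $i$ be uniform, and give any method $k$ uniform nodes of $B_i$ and $k$ uniform Sybils, all independent and correctly labeled. Let $a_B$ and $a_S$ be the fractions of benign nodes and of Sybils that it accepts. Then
\[
\E(a_B-a_S)^2\le\frac1{R\,(\mu(1-\mu))^{k+1}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
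\end{proof}

The right side tends to zero as $R\to\infty$, for fixed $k$ and even for $k=o(\log\log|V|)$. A method that accepts a $1-\delta$ fraction of the benign nodes must then accept a Sybil volume of about $(1-\delta)g/(p-\lambda)$. Hence Theorem~\ref{thm:rate} is tight for fixed $\delta$.

\begin{corollary}[Exact Threshold]\label{cor:main}
The pair $(p,\lambda)$ is detectable if and only if $p>\lambda$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:threshold} covers $p>\lambda$. Suppose $p\le\lambda$. Choose rationals $\lambda'<p<p'$ close to $p$. The networks of Theorem~\ref{thm:lower} for $(p',\lambda')$ are admissible for $(p,\lambda)$. As $p'-\lambda'\to0$, their Sybil volume exceeds any fixed multiple of $m$.

Take $\delta=1/10$ and any fixed $k$, and let $R$ be large. A method that achieves $a_B\ge0.9$ with probability $0.8$ has $a_S\ge1/2$ with probability at least $0.7$, for some $i$. So no constant $C$ works.
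\end{proof}

\subsection{Complexity Analysis}

There are at most $JT=O(\ell^3\eta^{-6})$ weight updates. Each uses $O(\ell^3\eta^{-6})$ sign vectors, and each vector needs $O(\ell^2\eta^{-3})$ iterations of Equation~\eqref{eq:rule}. The label propagation is cheaper than this. In both theorems, $\ell=O(\log(N/(\delta\sigma)))$. The total is therefore
\[
\operatorname{poly}\big(1/(\delta\sigma)\big)\cdot\log^8N
\]
iterations of $O(|E|)$ arithmetic operations each. The sign vectors can be processed one at a time, so the method stores $O(1)$ numbers per node and per edge.

\myparatight{Parallel implementation}
In each iteration, a node exchanges values only with its neighbors. The only shared information is the parameters, the number of labels, and the schedule $T_0,\dots,T_{J-1}$, which can be drawn in advance.

\section{Conclusion and Future Work}

Against a worst-case attacker, a bounded number of labels identifies the benign region, up to a constant factor in volume, exactly when its homophily exceeds its second eigenvalue. A local rule with learned edge weights achieves this in nearly linear time. Away from the threshold, it also accepts the fewest Sybils possible, up to a constant factor.

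Three questions remain open: 1) whether $O(g/(p-\lambda))$ holds all the way to the threshold, where our constant is much larger; 2) how the threshold moves when the number of labels exceeds $\log\log|V|$; and 3) whether calibration can be made fast enough for deployment.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\myparatight{Overview}
The weight updates decrease a convex potential. We show that each stage halves the expected total violation, at the price of a slightly larger tolerance. After $J$ stages, with high probability no edge is in violation.

\myparatight{The polynomial}
If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $1+\epsilon$, then its Chebyshev truncation of degree $K$ has error at most $2M(1+\epsilon)^{-K}/\epsilon$ on $[-1,1]$~\cite[Thm.~8.2]{tref}. In the strip $|\operatorname{Im}x|\le\pi/(2\tau)$, the function $f$ is analytic and has positive real part. So $\sqrt f$ is analytic there too. Apply the bound in the variable $(x+1)/\Omega$, with $\epsilon=1/(\tau\Omega)$ and $M=O(\sqrt\Omega)$. This gives $\varphi$ of degree $O(\tau\Omega\ell)$.

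\myparatight{The estimates}
For a fixed vector $y$ and $0<\epsilon<1$, the average of $\langle y,\xi\rangle^2$ over $r$ independent sign vectors lies in $(1\pm\epsilon)\|y\|^2$, except with probability $2e^{-r\epsilon^2/12}$~\cite{ach}. Apply this with $\epsilon=\alpha/2$ to the rows of $\sqrt\Lambda D^{-1/2}\varphi(H)$, and to the sum and difference of the two rows of each edge. By polarization and $\zeta\le\alpha/4$, we obtain
\begin{equation}\label{eq:est}
|\hat r_e-r_e|\le\alpha n_e,\qquad n_e/2\le\hat n_e\le2n_e .
\end{equation}
With $\epsilon=\eta$, the same bound gives $|\hat z_u-z_u|\le\eta z_u$.

There are $2^{O(\ell)}$ estimates in total, so all of them succeed except with probability $2^{-2\ell}$. We analyze the process in which a failed estimate is replaced by the exact value. It satisfies~\eqref{eq:est} always, and it agrees with the algorithm outside this failure event.

\myparatight{The potential}
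Let $F'=f$, and define
\[
\Phi(w)=\frac\Lambda2\tr F(H)-\sum_e\ln w_e .
\]
Then $\partial\Phi/\partial w_e=r_e$. Consider a step $\epsilon\in\{0,\pm h\}^E$ that keeps the weights in range, and let $\Delta$ be the resulting change in $H$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Delta}
\Delta^2\preceq\operatorname{diag}\Big(d_u^{-1}\sum_{v\in\Gamma_u}\epsilon_{uv}^2\Big),\qquad\text{so }\|\Delta\|\le h .
\end{equation}

Put $X_s=f(H+s\Delta)$ and $Q(s)=\tr(X_s\Delta^2)$. Work in an eigenbasis of $H+s\Delta$, with eigenvalues $\nu_i$. For every symmetric matrix $K$, the Daleckii--Krein formula~\cite[Ch.~V]{bhatia} states that
\[
\frac d{ds}\tr(X_sK)=\sum_{i,j}f[\nu_i,\nu_j]\,\Delta_{ij}K_{ij},
\]
where $f[\cdot,\cdot]$ is the divided difference. Since $f$ is convex and $0\le f'\le\tau f$, we have $0\le f[\nu_i,\nu_j]\le\tau(f(\nu_i)+f(\nu_j))$.

Taking $K=\Delta$ shows that the second derivative of $\tr F(H+s\Delta)$ lies in $[0,2\tau Q(s)]$. The lower bound holds in every direction, so $\Phi$ is convex. Taking $K=\Delta^2$ and using Cauchy--Schwarz gives
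\[
|Q'(s)|\le2\tau\sqrt{Q(s)\tr(X_s\Delta^4)}\le2\tau hQ(s).
\]
As $\tau h\le\alpha\le1/3$, it follows that $Q(s)\le2Q(0)$ on $[0,1]$. By~\eqref{eq:Delta}, $\Lambda Q(0)\le\sum_{uv\in E}\epsilon_{uv}^2(Y_{uu}+Y_{vv})$. The Taylor remainder of $-\ln w_e$ is at most $2\epsilon_e^2$. Altogether,
\begin{equation}\label{eq:smooth}
\Phi(w+\epsilon)\le\Phi(w)+\sum_e\big(r_e\epsilon_e+\tau n_e\epsilon_e^2\big).
\end{equation}

\myparatight{Progress in one step}
Define the violation at tolerance $\theta$ as
\[
\mathcal V_\theta(w)=\sum_e(\rho_e-\theta)_+ .
\]
In stage $j$, let $\theta=117\alpha j$ and $\theta'=\theta+117\alpha$. Note that $\theta'\le\eta^3/2$, and that all weights stay on the grid $h\mathbb Z$, which contains $1/2$ and $\Omega$.

By~\eqref{eq:est}, an edge that moves does so against the sign of $r_e$, and it has $\rho_e\ge\theta+2\alpha n_e$. Its term in~\eqref{eq:smooth} is thus at most
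\[
-h\rho_e+h\alpha n_e\le-h\theta-h(\rho_e-\theta)/2 .
\]
Also by~\eqref{eq:est}, every edge with $\rho_e\ge\theta+13\alpha n_e$ moves. Hence the potential drops by at least $\theta\|\epsilon\|_1+hW/2$, where
\[
W=\sum_e(\rho_e-\theta-13\alpha n_e)_+ .
\]

We next show that $\mathcal V_{\theta'}\le2W$. Put $o_u=(Y_{uu}-4)_+$ and $\mathcal O=\sum_ud_uo_u$. Since $n_{uv}\le9+o_u+o_v$,
\begin{equation}\label{eq:VW}
\mathcal V_{\theta'}\le W+13\alpha\mathcal O .
\end{equation}
If $w_e>1/2$, then $w_eY_e\le1+\Omega\rho_e$. If $w_e=1/2$, then $w_eY_e\le(Y_{uu}+Y_{vv})/4$. Since $\Omega\theta'\le1$, in both cases
\[
w_eY_e\le2+\Omega(\rho_e-\theta')_++(o_u+o_v)/4 .
\]
Insert this into Lemma~\ref{lem:local} and use $2+\eta\le4(1-\eta)$. The result is
\[
(1-\eta)d_uo_u\le\sum_{v\in\Gamma_u}\Big(\Omega(\rho_{uv}-\theta')_++\frac{o_u+o_v}4\Big).
\]
Summing over $u$ gives $(1-\eta)\mathcal O\le2\Omega\mathcal V_{\theta'}+\mathcal O/2$, so $\mathcal O\le8\Omega\mathcal V_{\theta'}$. As $104\alpha\Omega\le1/2$, inequality~\eqref{eq:VW} now yields $\mathcal V_{\theta'}\le2W$.

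\myparatight{Progress in one stage}
Let the stage start at $w^0$, and imagine that it runs for all $T$ steps. Summing the drops and using the triangle inequality,
\[
\Phi(w^0)-\Phi(w^T)\ge\theta\|w^T-w^0\|_1+\frac h4\sum_{i<T}\mathcal V_{\theta'}(w^i).
\]
On the other hand, convexity and the definition of the excess give
\begin{align*}
\Phi(w^0)-\Phi(w^T)&\le\sum_e\rho_e(w^0)\,|w_e^T-w_e^0|\\
&\le\theta\|w^T-w^0\|_1+\Omega\,\mathcal V_\theta(w^0).
\end{align*}
The terms with $\theta$ cancel. Since $T=8\Omega/h$ and $T_j$ is uniform and independent of the steps,
\[
\E\,\mathcal V_{\theta'}(w^{T_j})\le\mathcal V_\theta(w^0)/2 .
\]

\myparatight{Convergence guarantee}
Initially $H\preceq0$, so $|Y_e|\le\Lambda$ and $\mathcal V_0\le N\Lambda$. After $J$ stages, $\E\,\mathcal V_{\eta^3/2}\le N\Lambda2^{-J}$. Weights that are not calibrated have $\mathcal V_{\eta^3/2}>\eta^3/2$. By Markov's inequality, this has probability at most $2N\Lambda\eta^{-3}2^{-5\ell}\le2^{-2\ell}$. The total failure probability is at most $2\cdot2^{-2\ell}\le\eta$. \qed

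\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $t\ge1$ be the least integer with $\lambda^t\le\delta\sigma^2/40$. Put
\[
\Lambda=\frac{8m}\sigma,\qquad \nu=\frac{\delta^2\sigma^2}{320\,t},\qquad \vartheta=\frac{\delta\sigma^2(\nu p)^{2t}}{40}.
\]
On the event of Theorem~\ref{thm:conv}, inequality~\eqref{eq:size} gives the bound on $\vol(\hat B)$. It remains to show that most benign nodes are accepted. The weights do not depend on the labels, so we fix calibrated weights.

\myparatight{Average correlation}
By~\eqref{eq:global}, $\E_{s,u\sim\pi}Y_{su}\ge\sigma/2$. Hence $\E_{s,u\sim\pi}Z_{su}\ge\sigma^2/4-\eta^4\ge\sigma^2/5$.

\myparatight{From the average to most pairs}
Call $v\in B$ \emph{crowded} if $b_v<\nu p\,d_v$. Since $\vol(B)\le m_B/p$, the crowded nodes have $\pi$-measure at most $\nu$.

For $s,u\in B$, run two independent walks of length $t$ with transition matrix $P_B$, one from $s$ and one from $u$. Let $A(s,u)$ be the expected value of $Z$ at their pair of endpoints. Let $A'(s,u)$ be the probability that one of them takes a step from a crowded node. A step of $P_B$ from any other node is a step of $P$ with at least $\nu p$ times its probability. As $0\le Z\le2$,
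\begin{multline*}
K(s,u):=\sum_{v,v'}P^t(s,v)P^t(u,v')Z_{vv'}\\
\ge(\nu p)^{2t}\big(A(s,u)-2A'(s,u)\big).
\end{multline*}

Now draw $s,u$ independently from $\pi$. The nontrivial eigenvalues of $P_B\otimes P_B$ lie in $[-\lambda,\lambda]$, and $Z$ has variance at most $1$. So $A$ has mean at least $\sigma^2/5$ and standard deviation at most $\lambda^t$. By Chebyshev's inequality, $\Pr[A<3\sigma^2/20]\le\delta^2/4$. By stationarity, $\E A'\le2t\nu$, so $\Pr[2A'>\sigma^2/20]\le\delta^2/4$. Therefore
\begin{equation}\label{eq:pair}
K(s,u)\ge(\nu p)^{2t}\sigma^2/10
\end{equation}
except with probability $\delta^2/2$.

\myparatight{Acceptance}
Call $u\in B$ \emph{missed} if~\eqref{eq:pair} fails for more than half of the true labels $s$. The missed nodes have expected $\pi$-measure at most $\delta^2$. So their measure is at most $\delta$ with probability at least $1-\delta$. False labels contribute nonnegative terms, so every other $u\in B$ satisfies
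\[
(P^t\hat z)_u\ge\frac{1-\eta}{|L|}\sum_{s\in L}K(s,u)\ge(1-\eta)\,\frac\delta2\cdot\frac{(\nu p)^{2t}\sigma^2}{10}\ge\vartheta .
\]
The total failure probability is at most $\delta+\eta\le2\delta$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Take $t=0$, $\kappa=\delta^3/64$, and $\beta=\delta/4$. Choose $c$ so that $c\,\delta^7=\kappa\beta^4/128$. The assumption on $g$ becomes
\begin{equation}\label{eq:assume}
\lambda(1-p)\le\frac{\kappa\beta^4}{128}\,p(1-\lambda).
\end{equation}
In particular, $p>\lambda$. We work on the event of Theorem~\ref{thm:conv}. Let $z'_u$ be the average of $Z_{su}$ over the true labels $s$. Then $z_u\ge(1/2+\delta)z'_u$. We distinguish two cases.

\myparatight{Strong homophily}
Suppose $1-p\le\kappa(1-\lambda)$. Put
\[
\Lambda=\frac{2m}{\kappa(1-\lambda)},\qquad\vartheta=\frac{1+\delta}2 .
\]
Since $5\eta\le\kappa(1-\lambda)$, inequality~\eqref{eq:global} gives $\E_{s,u\sim\pi}Y_{su}\ge1-3\kappa$. Hence $\E_{s,u\sim\pi}Z_{su}\ge1-7\kappa$. Also $Z\le1+\kappa$ by~\eqref{eq:Z}.

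For random labels and $u\sim\pi$, the variable $1+\kappa-z'_u$ is therefore nonnegative with mean at most $8\kappa$. So $z'_u<1-\delta/4$ has probability at most $32\kappa/\delta=\delta^2/2$. With probability at least $1-\delta/2$ over the labels, the nodes with $z'_u\ge1-\delta/4$ have $\pi$-measure at least $1-\delta$. They are accepted, because
\[
(1-\eta)(1/2+\delta)(1-\delta/4)\ge\vartheta .
\]

An accepted node has $z_u\ge\vartheta/(1+\eta)\ge1/2+\delta/3$. The false labels contribute at most $(1/2-\delta)(1+\kappa)\le1/2$ to $z_u$, so $z'_u\ge\delta/3$. Since $\pi_s\le d_s/m_B$, inequality~\eqref{eq:Z} gives
\[
\E\sum_{u\in S}d_uz'_u\le5\Lambda g/m_B .
\]
Thus, with probability at least $1-\delta/2$,
\[
\vol(\hat B\cap S)\le\frac{30\Lambda g}{\delta^2m_B}=O\Big(\frac g{\delta^5(1-\lambda)}\Big).
\]
Here we used $p\ge1/2$. As $1-\lambda\ge p-\lambda$, this is the claimed bound.

\myparatight{Weak homophily}
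Suppose $1-p>\kappa(1-\lambda)$. Then~\eqref{eq:assume} gives $\lambda\le p\beta^4/128$. Consequently $1-p\ge\kappa/2$ and $m\le2g/\kappa$. Put
\[
\Lambda=m_B,\qquad\psi=p\beta^4/64,\qquad\vartheta=\psi^2/10 .
\]
By~\eqref{eq:size},
\[
\vol(\hat B)=O\Big(\frac m{\delta^8p}\Big)=O\Big(\frac g{\delta^{11}(p-\lambda)}\Big).
\]

To show that most benign nodes are accepted, let
\[
U=\{u\in B:\ \E_{s\sim\pi}Y_{su}^2\le\psi^2\ \text{ and }\ b_u\ge\beta p\,d_u\}.
\]
Suppose that $\pi(U)\ge\beta$. The lower eigenvalue bound for $P_B$ gives
\[
2|E(U)|/m_B\ge\pi(U)^2-\lambda\pi(U)\ge\beta^2/2 .
\]
By Cauchy--Schwarz, $\sum_{u,v\in U}\pi_u\pi_v|Y_{uv}|\le\psi$. On $U$ we have $d_u\le\pi_um/\beta$, so
\[
\frac1\Lambda\sum_{u,v\in U}d_ud_vY_{uv}\le\frac{m^2\psi}{\beta^2m_B}\le m .
\]
Hence Lemma~\ref{lem:lower} applies with $a=4/(p\beta^2)$. Our choice of $\eta$ gives $1/a-4\eta^2a\ge p\beta^2/8$. The lemma then says
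\[
p\beta^4/16\le2\lambda+\psi\le p\beta^4/32,
\]
which is false. So $\pi(U)<\beta$.

The nodes with $b_u<\beta p\,d_u$ have $\pi$-measure at most $\beta$. Therefore, outside a set of measure $2\beta=\delta/2$, every $u\in B$ has $\E_{s\sim\pi}Z_{su}\ge\psi^2-\eta^4\ge\psi^2/2$. For such a node, the Chernoff bound gives
\[
\Pr[z'_u<\psi^2/4]\le e^{-k\psi^2/32}\le\delta^2/2,
\]
provided that $C$ is large enough. With probability at least $1-\delta$, these failures have $\pi$-measure at most $\delta/2$. Every remaining benign node has $\hat z_u\ge(1-\eta)\psi^2/8\ge\vartheta$ and is accepted.

In both cases the total failure probability is at most $\delta+\eta\le2\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\myparatight{A base graph}
Write $\mu=r/q$ with integers $0<r<q$. Let $\mathbf J_i$ denote the $i\times i$ all-ones matrix, and put
\[
W=(1-\lambda)\frac{\mathbf J_q}q+\lambda\Big(\frac{\mathbf J_r}r\oplus\frac{\mathbf J_{q-r}}{q-r}\Big).
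\]
This matrix is symmetric and stochastic, with positive rational entries. It has a simple eigenvalue $1$, and its other eigenvalues are $\lambda$ or $0$. Its leading $r\times r$ block has rank one and row sums $\lambda+(1-\lambda)\mu=p$.

Choose $d$ so that all the numbers $dW_{ab}$ are large even integers. For every even $j\ge4$, there are $j$-regular graphs of every sufficiently large order whose nontrivial eigenvalues are at most $2\sqrt j$ in absolute value~\cite{fried}. So on a common node set $I$ we can choose $dW_{ab}$-regular graphs, with adjacency matrices $A_{ab}=A_{ba}$, whose nontrivial eigenvalues are at most $\lambda dW_{ab}$ in absolute value.

Let $K$ be the graph on $\{1,\dots,q\}\times I$ whose adjacency matrix has blocks $A_{ab}$. It is simple and $d$-regular. On vectors that are constant on each block, its random walk acts as $W$. On a vector $x$ whose blocks $x_a$ each sum to zero, the quadratic form of the walk has absolute value at most
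\[
\lambda\sum_{a,b}W_{ab}\|x_a\|\|x_b\|\le\lambda\|x\|^2 .
\]
So $K$ has eigenvalue bound $\lambda$. Let $K_1$ be the subgraph induced on the first $r$ blocks. It is $pd$-regular, and the same argument shows that it also has eigenvalue bound $\lambda$.

\myparatight{The network}
Let $G$ be the $R$-fold tensor power of $K$. Its nodes are $R$-tuples of nodes of $K$, and two tuples are adjacent if they are adjacent in every coordinate. Let $B_i$ be the set of tuples whose $i$th coordinate lies in $K_1$.

Then $G[B_i]$ is the tensor product of $K_1$ with $R-1$ copies of $K$. Eigenvalues multiply under tensor products, so $G[B_i]$ has eigenvalue bound $\lambda$. Each of its nodes has exactly a $p$ fraction of its neighbors in $B_i$. The set $B_i$ contains a $\mu$ fraction of all nodes. Since $g=(1-p)m$, the Sybil volume is
\[
m\,\frac{1-\mu}\mu=m\,\frac{1-p}{p-\lambda}=\frac g{p-\lambda}.
\]
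This proves (a).

\myparatight{Indistinguishability}
Let $\mathcal I$ be the set of indices $j$ for which $B_j$ contains every labeled benign node and no labeled Sybil. Given the labels and the coins of the method, $\hat B$ is fixed and $i$ is uniform on $\mathcal I$.

Each $j\ne i$ belongs to $\mathcal I$ independently, with probability $\chi=(\mu(1-\mu))^k$. So $|\mathcal I|-1$ is binomial with parameters $R-1$ and $\chi$, and $\E[1/|\mathcal I|]\le1/(R\chi)$.

Under the uniform measure on $V$, the functions $(\mathbf 1_{B_j}-\mu)/\sqrt{\mu(1-\mu)}$ are orthonormal. The inner product of the $j$th one with $\mathbf 1_{\hat B}$ is $\sqrt{\mu(1-\mu)}\,(a_{B,j}-a_{S,j})$, where $a_{B,j}$ and $a_{S,j}$ are the fractions of $B_j$ and of its complement that lie in $\hat B$. Bessel's inequality gives
\[
\sum_{j\in\mathcal I}(a_{B,j}-a_{S,j})^2\le\frac1{\mu(1-\mu)} .
\]
Dividing by $|\mathcal I|$ and taking expectations proves (b). \qed

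\end{document}
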